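\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Regularization Suffices for Mitigating Poisoning Attacks: A Data-Independent Penalty Nearly Matches the Best Defence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that regularization is a universal defence against data poisoning. Consider any learning problem with bounded loss and any convex set of attacks, such as a Wasserstein ball, record insertion, or label flipping. Suppose that some defence, possibly one that knows the poisoned distribution exactly, keeps the excess risk on clean data below $\varepsilon$. Then minimizing the sample-averaged loss plus an explicit data-independent penalty over randomized models gives excess risk $O(\varepsilon\log n)$, up to the ordinary generalization error for $n$ records. For convex losses, a single model trained with the same penalty attains the rate $\varepsilon^{1/2}$, and a centred form of Lipschitz regularization attains $\varepsilon^{1/3}$. The last result is a converse to the known guarantee for Lipschitz regularization: if any defence works, this one does. The logarithm and both exponents are sharp.
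\end{abstract}

\section{Introduction}
An adversary who inserts, alters, or relabels training records can steer the model that is learned from them~\cite{biggio}. The simplest response is to add a penalty to the training objective. Farokhi~\cite{farokhi} justified this response using distributionally-robust optimization. If the loss is $L(\theta)$-Lipschitz in the data and the training distribution is within Wasserstein distance $\rho$ of the clean one, then the training loss plus $\rho L(\theta)$ bounds the clean loss.

The aim of~\cite{farokhi} was to explain, in general, why regularization mitigates poisoning. A sufficient condition leaves two parts of this question open. Is Lipschitz continuity one of many routes to robustness, or is some form of it necessary? And how much is lost by using a penalty at all? A general defence may solve a different minimax problem for each dataset, whereas a penalty is fixed before any data is seen.

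We answer both questions for arbitrary losses and arbitrary convex sets of attacks. Let $\varepsilon^*$ be the smallest worst-case excess risk of any defence with unlimited data and computation. We obtain the following guarantees from $n$ records, up to universal constants and the generalization error of the unpoisoned problem.
\begin{center}
\begin{tabular}{lll}
\toprule
Learner & Loss & Clean excess risk\\
\midrule
penalty~\eqref{eqn:R}, randomized model & any & $\varepsilon^*\log n$\\
penalty~\eqref{eqn:R}, single model & convex & $(\varepsilon^*)^{1/2}+\varepsilon^*\log n$\\
centred Lipschitz penalty~\eqref{eqn:L} & convex & $(\varepsilon^*)^{1/3}+(\varepsilon^*\log n)^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The first term in each row cannot be improved, even for Wasserstein attacks on the real line. We assume no continuity of the loss in the data. The required regularity is deduced from the mere existence of a defence. We also show that $\varepsilon^*$ is determined, to the accuracy of the first row, by a two-point quantity, and that one penalty can serve all attack budgets at once. If the clean data is known to lie in a convex class that the attack can leave, any consistent sanitization followed by regularization is near-optimal.

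Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:W} describes the attacks. The guarantees are proved in Section~\ref{sec:main} and specialized to regression in Section~\ref{sec:regression}. Section~\ref{sec:examples} gives matching examples, and Section~\ref{sec:conc} lists open problems.

\section{Related Work}\label{sec:related}
Regularization was studied as a defence for particular models in~\cite{demontis,carnerero}. The analysis in~\cite{farokhi} rests on the link between Wasserstein-robust optimization and Lipschitz or gradient penalties~\cite{esfahani,gao}. That link concerns the worst-case risk, whose minimizer can have a large excess risk~\cite{agarwal}. Minimax regret optimization~\cite{agarwal} targets the excess risk directly, but its objective is not a sample average plus a fixed penalty. The outlier-robust method of~\cite{ngs} is minimax optimal for the hardest family of Lipschitz losses. We instead compare with the best defence for the given loss.

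The closest work is by Nietert and Kuhn~\cite{nk}. For multivariate least squares under 2-Wasserstein perturbations, they show that a spectral-norm penalty is minimax optimal while distributionally-robust optimization is not. Their proof uses the closed form of least squares to transfer excess risk between nearby distributions. Inequalities of this kind also appear, as assumptions, in transfer learning~\cite{hk}. Our penalty is the smallest additive slack in such an inequality, and our main contribution is that near-optimal models with small slack always exist. We do not subsume~\cite{nk}, which is efficient, loses no logarithm, and treats a class of distributions defined by a condition number. We know of no earlier optimality theorem for regularization under poisoning that covers general losses. In spirit, ours resembles the universality of mirror descent in online learning~\cite{sst}.

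Two-point moduli of continuity are a classical tool in robust estimation~\cite{dl,zjs,cd}. When the error is a metric, their tightness at the population level follows from the triangle inequality, which excess risk does not satisfy. We replace it with an argument that borrows the dyadic iteration used for approximately convex functions~\cite{hu,cp} and Maurey's sampling method; see~\cite{bruck} for a related use of sampling.

\section{Wasserstein Distance and Threat Models}\label{sec:W}
Let $\Xi\subseteq\mathbb{R}^p$ be a closed set of records $\xi=(x,y)$, and let $\mathcal{M}(\Xi)$ be the set of distributions on $\Xi$ with a finite first moment. The Wasserstein distance $\W(\PP,\DD)$ is the infimum of $\EE\|\xi-\xi'\|$ over couplings of $\xi\sim\PP$ and $\xi'\sim\DD$. It is jointly convex because couplings can be mixed.

Fix a convex class $\cP\subseteq\mathcal{M}(\Xi)$, for instance all of $\mathcal{M}(\Xi)$. A \emph{threat model} is a convex set $\cA\subseteq\cP\times\cP$ that contains $(\PP,\PP)$ for every $\PP\in\cP$. We read $(\PP,\DD)\in\cA$ as saying that the adversary can turn the clean distribution $\PP$ into $\DD$. Examples are the Wasserstein ball $\{\W(\PP,\DD)\leq\rho\}$, balls in total variation or any $f$-divergence, and flipping a fraction $\beta$ of the labels. The model of~\cite{farokhi}, in which $\DD=(1-\beta)\PP+\beta\QQ$ with a bound on $\W(\QQ,\PP)$, is another. Attacks that leave $\cP$ are treated in Theorem~\ref{thm:sanitize}.

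Every threat model defines a seminorm
\[
\|f\|_{\cA}:=\sup_{(\PP,\DD)\in\cA}|\EE^{\PP}\{f\}-\EE^{\DD}\{f\}|.
\]
For the Wasserstein ball, this is $\rho$ times a Lipschitz constant, with an allowance for small jumps. We record this standard fact.

\begin{lemma}\label{lem:lip}
Let $\cP=\mathcal{M}(\Xi)$, let $\cA$ be the Wasserstein ball of radius $\rho>0$, and let $f$ be bounded and measurable. Then $\|f\|_{\cA}$ is the minimum of $\rho K+c$ over all $K,c\geq0$ such that $|f(\xi)-f(\xi')|\leq K\|\xi-\xi'\|+c$ on $\Xi^2$.
\end{lemma}

\begin{proof}
Integrating against couplings gives $\|f\|_{\cA}\leq\rho K+c$. Conversely, $\psi(t):=\sup\{\EE^{\PP}\{f\}-\EE^{\DD}\{f\}:\W(\PP,\DD)\leq t\}$ is concave, non-decreasing, and non-negative. Point masses show that $|f(\xi)-f(\xi')|\leq\psi(\|\xi-\xi'\|)$. Take $Kt+c$ to be a supporting line of $\psi$ at $\rho$.
\end{proof}

\section{Regularized Machine Learning \\ Against Poisoning Attacks}\label{sec:main}
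Let $\Theta$ be a compact metric space of models. The loss $\ell(\theta,\xi)\geq0$ is continuous in $\theta$ and measurable in $\xi$. For a finite measure $M$, define the risk, the optimal risk, and the excess risk by
\begin{gather*}
J(\theta,M):=\int\ell(\theta,\xi)M(\mathrm{d}\xi),\qquad J^*(M):=\inf_{\theta\in\Theta}J(\theta,M),\\
\cE(\theta,M):=J(\theta,M)-J^*(M).
\end{gather*}

\begin{assumption}
For every $\PP\in\cP$, the function $J(\cdot,\PP)$ is continuous and takes values in $[0,1]$.
\end{assumption}

This standing assumption holds for every bounded loss after rescaling. In particular, it covers neural networks with bounded weights and data.

A \emph{randomized model} is a probability distribution $q$ on $\Theta$. We define $J(q,M)$ and $\cE(q,M)$ by averaging over $\theta\sim q$, and identify $\theta$ with a point mass. Randomized models form a convex set that is compact in the weak topology. Any algorithm that receives samples from $\DD$ and returns an element of $\Theta$ has an output law $q$ that depends only on $\DD$. Its worst-case expected excess risk is therefore at least
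\[
\varepsilon^*:=\sup_{\DD\in\cP}\ \min_q\ \sup_{\PP:(\PP,\DD)\in\cA}\cE(q,\PP).
\]
We in fact compete with a smaller, two-point benchmark. Let
\begin{align*}
\Gamma(\PP,\DD)&:=\min_{\theta}\,[\cE(\theta,\PP)+\cE(\theta,\DD)]=J^*(\PP+\DD)-J^*(\PP)-J^*(\DD),\\
\omega&:=\sup_{(\PP,\DD)\in\cA}\Gamma(\PP,\DD).
\end{align*}
Since $(\DD,\DD)\in\cA$, a defence that sees $\DD$ must do well on both $\PP$ and $\DD$. Hence $\omega\leq2\varepsilon^*$.

The learner receives a distribution $\widehat{\DD}$, which is either empirical or a member of $\cP$. We write $\widehat{\GG}_n$ for the empirical distribution of $n$ independent samples from $\GG$, and set
\[
Z:=\sup_\theta|J(\theta,\widehat{\DD})-J(\theta,\DD)|,\qquad
\zeta_n:=\sup_{\GG\in\cP}\EE\sup_\theta|J(\theta,\widehat{\GG}_n)-J(\theta,\GG)|.
\]
Thus $\EE Z\leq\zeta_n$ if $\widehat{\DD}=\widehat{\DD}_n$. The generalization error $\zeta_n$ does not involve $\cA$. It is non-increasing in $n$, by Jensen's inequality applied to leave-one-out averages. Put $\tau_n:=\zeta_n+1/n$. The letter $C$ denotes universal constants.

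Our penalty measures how far an attack can hide the excess risk of a model:
\begin{equation}\label{eqn:R}
R(q):=\sup_{(\PP,\DD)\in\cA}\Big[\tfrac14\cE(q,\PP)-\cE(q,\DD)\Big].
\end{equation}
It is convex and lower semicontinuous in $q$, and it depends on neither the data nor the sample size. We train by solving
\begin{equation}\label{eqn:learner}
\hat q\in\operatorname*{arg\,min}_q\,\big[J(q,\widehat{\DD})+R(q)\big].
\end{equation}
The difficulty is to find near-optimal models with a small penalty. A defence supplies a model that is safe near one distribution, while $R$ tests a model near all of them.

For the proofs, fix integers $n\geq2$ and $m\geq1$, and let
\[
h:=\lceil3\log_2n\rceil\geq3,\qquad\lambda:=1+1/m.
\]
An \emph{envelope} with floor $\eta\geq n^{-3}\geq2^{-h}$ is a convex function $e:\cP\times\cP\to[\eta,\infty]$ such that $e\geq\Gamma$ and $e(\GG,\GG)=\eta$ for all $\GG$. The \emph{standard envelope} equals $\eta=\omega+n^{-3}$ on $\cA$ and $\infty$ elsewhere. Let $\mathcal{C}$ be the convex cone of non-negative multiples of members of $\cP$, and let $|N|$ be the mass of $N\in\mathcal{C}$. The key quantity is
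\[
F(N;\PP,\DD):=J^*(\PP+N)-J^*(\lambda\DD+N),
\]
which compares clean and poisoned data in the presence of background data $N$. The extra weight $\lambda$ allows us to shrink the background at a small cost.

\begin{lemma}\label{lem:fade}
For every envelope $e$, all $\PP,\DD\in\cP$, $N\in\mathcal{C}$, and every integer $k\geq0$, there is $N'\in\mathcal{C}$ with $|N'|\leq2^{-k}|N|$ and
\[
F(N;\PP,\DD)\leq F(N';\PP,\DD)+2m\big(k\,e(\PP,\DD)+\eta|N|\big).
\]
\end{lemma}

\begin{proof}
After division by $\lambda+|N|$, the pair $(\lambda\PP+N,\lambda\DD+N)$ is a convex combination of $(\PP,\DD)$ and a diagonal pair. Hence there is $\theta$ for which $a:=\cE(\theta,\lambda\PP+N)$ and $b:=\cE(\theta,\lambda\DD+N)$ satisfy $a+b\leq\lambda e(\PP,\DD)+\eta|N|$. With $t:=J(\theta,\PP)-\lambda J(\theta,\DD)$,
\begin{align*}
F(N;\PP,\DD)&\leq J(\theta,\PP+N)-J(\theta,\lambda\DD+N)+b=t+b,\\
F(N/\lambda;\PP,\DD)&\geq J(\theta,\PP+N/\lambda)-a/\lambda-J(\theta,\lambda\DD+N/\lambda)=t-a/\lambda.
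\end{align*}
Replacing $N$ by $N/\lambda$ therefore lowers $F$ by at most $2e(\PP,\DD)+\eta|N|$. Repeat this $mk$ times, and use $\lambda^m\geq2$ and $\sum_{j\geq0}\lambda^{-j}=m+1\leq2m$.
\end{proof}

We next consider many attacks simultaneously. Adding their average clean distribution to the training data protects against them on average, although each excess risk is measured against its own optimum.

\begin{lemma}\label{lem:average}
Let $e$ be an envelope and let $\pi$ be a finitely supported distribution of pairs $(\PP,\DD)$ with $\bar e:=\EE^\pi\{e\}<\infty$ and mean $(\bar\PP,\bar\DD)$. If $\theta$ minimizes $J(\cdot,\bar\PP+N)$ for some $N\in\mathcal{C}$ with $|N|\leq2^h$, then
\[
\EE^\pi\{\cE(\theta,\PP)-\lambda\cE(\theta,\DD)\}\leq18mh\bar e+2m\eta|N|+3\zeta_n.
\]
\end{lemma}

\begin{proof}
Let $\Phi(\PP,\DD):=\sup\{F(M;\PP,\DD):M\in\mathcal{C},|M|\leq1\}$. By Lemma~\ref{lem:fade},
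\begin{equation}\label{eqn:reduce}
F(M;\PP,\DD)\leq\Phi(\PP,\DD)+2m\big(k\,e(\PP,\DD)+\eta|M|\big)\quad\text{if }|M|\leq2^k.
\end{equation}

First, we show that $\Phi$ is nearly midpoint convex. If $(\PP,\DD)$ is the midpoint of $(\PP_1,\DD_1)$ and $(\PP_2,\DD_2)$, then adding and subtracting $J^*(\lambda\DD_1+\PP_2+2M)$ gives
\[
2F(M;\PP,\DD)=F(\PP_2+2M;\PP_1,\DD_1)+F(\lambda\DD_1+2M;\PP_2,\DD_2).
\]
For $|M|\leq1$, both backgrounds on the right have mass at most $4$. Using~\eqref{eqn:reduce} with $k=2$, and $\eta\leq e$, we get
\begin{equation}\label{eqn:midpoint}
\Phi(\PP,\DD)\leq\frac12\sum_{i=1}^2\big[\Phi(\PP_i,\DD_i)+12m\,e(\PP_i,\DD_i)\big].
\end{equation}

Second, we pass from midpoints to $\pi$. Draw $2^h$ independent pairs $(\PP_i,\DD_i)$ from $\pi$ and let $(\tilde\PP,\tilde\DD)$ be their average. Apply~\eqref{eqn:midpoint} along a binary tree with these leaves. By convexity, the average of $e$ over any level is at most its average over the leaves. Thus
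\[
\Phi(\tilde\PP,\tilde\DD)\leq2^{-h}\sum_i\big[\Phi(\PP_i,\DD_i)+12mh\,e(\PP_i,\DD_i)\big].
\]
The definition of $F$ also gives
\begin{align*}
\Phi(\bar\PP,\bar\DD)-\Phi(\tilde\PP,\tilde\DD)\leq{}&\sup_{\theta'}|J(\theta',\tilde\PP)-J(\theta',\bar\PP)|\\
&+2\sup_{\theta'}|J(\theta',\tilde\DD)-J(\theta',\bar\DD)|.
\end{align*}
Each supremum has expectation at most $\zeta_{2^h}\leq\zeta_n$. To see this, draw one record from each $\PP_i$. These records are independent with law $\bar\PP\in\cP$, and their empirical distribution has conditional mean $\tilde\PP$, so Jensen's inequality applies. The same holds for the $\DD_i$. Taking expectations,
\begin{equation}\label{eqn:jensen}
\Phi(\bar\PP,\bar\DD)\leq\EE^\pi\{\Phi\}+12mh\bar e+3\zeta_n.
\end{equation}

Third, we remove the background. Since risks lie in $[0,1]$, we have $F(M;\PP,\DD)\leq J^*(\PP)-\lambda J^*(\DD)+|M|$. Lemma~\ref{lem:fade} with $k=h$ yields
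\begin{align}
\Phi(\PP,\DD)&\leq J^*(\PP)-\lambda J^*(\DD)+2^{-h}+2m\big(h\,e(\PP,\DD)+\eta\big)\nonumber\\
&\leq J^*(\PP)-\lambda J^*(\DD)+4mh\,e(\PP,\DD).\label{eqn:leaf}
\end{align}

Finally, the optimality of $\theta$, inequality~\eqref{eqn:reduce}, and $e(\bar\PP,\bar\DD)\leq\bar e$ imply
\[
J(\theta,\bar\PP)-\lambda J(\theta,\bar\DD)\leq F(N;\bar\PP,\bar\DD)\leq\Phi(\bar\PP,\bar\DD)+2mh\bar e+2m\eta|N|.
\]
Substitute~\eqref{eqn:jensen} and~\eqref{eqn:leaf}, and move $\EE^\pi\{J^*(\PP)-\lambda J^*(\DD)\}$ to the left.
\end{proof}

We apply Lemma~\ref{lem:average} with $N=\mu\GG$. A large $\mu$ makes the model accurate on $\GG$ but increases the term $2m\eta|N|$. A logarithmic objective selects a weight at which this term can be absorbed.

\begin{lemma}\label{lem:minimax}
For every envelope $e$ and every $\GG\in\cP$, there is a randomized model $q$ such that, for all $\PP,\DD\in\cP$,
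\[
4\cE(q,\GG)+\cE(q,\PP)-4\cE(q,\DD)-36h\,e(\PP,\DD)\leq17h\eta+6\zeta_n.
\]
\end{lemma}

\begin{proof}
Only pairs with $e<\infty$ matter. We use the minimax theorem~\cite{fan}: $\min_q\sup_\pi g=\sup_\pi\min_qg$ if $q$ ranges over a compact convex set, $\pi$ ranges over a convex set, and $g$ is affine in each variable and continuous in $q$. It therefore suffices to fix a finitely supported $\pi$ and find one $\theta$ that satisfies the inequality on average over $\pi$.

Let $c(\theta):=\EE^\pi\{\cE(\theta,\PP)\}\in[0,1]$, and choose $\theta$ to minimize
\[
\cE(\theta,\GG)+4\eta\ln\big(c(\theta)+2^{-h}\big).
\]
Comparison with a minimizer of $J(\cdot,\GG)$ gives $\cE(\theta,\GG)\leq4\eta\ln(2^h+1)\leq4h\eta$. The logarithm lies below its tangent at $c(\theta)+2^{-h}$, so $\theta$ also minimizes $c(\cdot)+\mu\cE(\cdot,\GG)$ for the constant
\[
\mu:=\frac{c(\theta)+2^{-h}}{4\eta}\leq2^h.
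\]
Equivalently, $\theta$ minimizes $J(\cdot,\bar\PP+\mu\GG)$. Lemma~\ref{lem:average} with $m=1$ shows that
\[
c(\theta)\leq2\EE^\pi\{\cE(\theta,\DD)\}+18h\bar e+\tfrac12\big(c(\theta)+2^{-h}\big)+3\zeta_n.
\]
Hence $c(\theta)-4\EE^\pi\{\cE(\theta,\DD)\}-36h\bar e\leq\eta+6\zeta_n$. Adding $4\cE(\theta,\GG)\leq16h\eta$ finishes the proof.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
For every $(\PP,\DD)\in\cA$ and every $n\geq2$, any solution of~\eqref{eqn:learner} satisfies
\[
\cE(\hat q,\PP)\leq C(\omega\log n+\tau_n)+8Z.
\]
In particular, training on $n$ independent records from $\DD$ gives
\[
\EE\{\cE(\hat q,\PP)\}\leq C(\varepsilon^*\log n+\tau_n).
\]
Moreover, $\omega/2\leq\varepsilon^*\leq C(\omega\log n+\tau_n)$ for every $n\geq2$.
\end{theorem}

\begin{proof}
For any envelope $e$, let
\[
R_e(q):=\sup_{\PP',\DD'\in\cP}\Big[\tfrac14\cE(q,\PP')-\cE(q,\DD')-9h\,e(\PP',\DD')\Big],
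\]
and let $\hat q$ minimize $J(\cdot,\widehat{\DD})+R_e$. Then
\begin{equation}\label{eqn:basic}
\tfrac14\cE(\hat q,\PP)-9h\,e(\PP,\DD)\leq\cE(\hat q,\DD)+R_e(\hat q)\leq\min_q\,[\cE(q,\DD)+R_e(q)]+2Z.
\end{equation}
Lemma~\ref{lem:minimax} with $\GG=\DD$ bounds the minimum, and so
\begin{equation}\label{eqn:general}
\cE(\hat q,\PP)\leq36h\,e(\PP,\DD)+17h\eta+6\zeta_n+8Z.
\end{equation}
For the standard envelope, $R_e$ and $R$ differ by a constant, and $h\eta\leq C(\omega\log n+1/n)$. This proves the first claim. The others follow from $\omega\leq2\varepsilon^*$ by taking $\widehat{\DD}=\widehat{\DD}_n$ and $\widehat{\DD}=\DD$.
\end{proof}

The theorem also covers an adversary who edits the sample after seeing it, subject to $(\widehat{\PP}_n,\widehat{\DD})\in\cA$. Apply the first claim to this pair, for which $Z=0$. Passing from $\widehat{\PP}_n$ to $\PP$ then costs at most $2\zeta_n$ in expectation.

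The radius in~\cite{farokhi} depends on the strength of the attack, and the experiments there show a trade-off between clean and poisoned performance. One penalty reproduces any convex trade-off curve that a defence can achieve. An example is $\phi=\psi(\W)$ below, with $\psi$ convex, non-decreasing, and zero at the origin.

\begin{theorem}\label{thm:budget}
Let $\alpha\geq0$ and let $\phi:\cP\times\cP\to[0,\infty]$ be convex and vanish on the diagonal. Assume that some defence $\DD\mapsto q_{\DD}$ satisfies $\cE(q_{\DD},\PP)\leq\alpha+\phi(\PP,\DD)$ for all $\PP,\DD\in\cP$. Then, for each $n\geq2$, there is a data-independent penalty such that regularized training on $n$ independent records from $\DD$ satisfies
\[
\EE\{\cE(\hat q,\PP)\}\leq C\big[(\alpha+\phi(\PP,\DD))\log n+\tau_n\big]\quad\text{for all }\PP,\DD\in\cP.
\]
\end{theorem}

\begin{proof}
We have $\Gamma(\PP,\DD)\leq\cE(q_{\DD},\PP)+\cE(q_{\DD},\DD)\leq2\alpha+\phi(\PP,\DD)$. Thus $e=2\alpha+n^{-3}+\phi$ is an envelope, and~\eqref{eqn:general} applies to $R_e$.
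\end{proof}

When $\cP$ encodes prior knowledge, such as a moment bound, an attack may produce a distribution outside $\cP$. At the population level, it is enough to map the data back into $\cP$ in any consistent way and then regularize.

\begin{theorem}\label{thm:sanitize}
Let the attacks form a convex set $\mathcal{T}\subseteq\cP\times\mathcal{M}(\Xi)$ that contains $(\PP,\PP)$ for all $\PP\in\cP$. Define $\omega$ and $R$ using
\[
\cA:=\{(\PP,\PP'):(\PP,\DD),(\PP',\DD)\in\mathcal{T}\text{ for some }\DD\}.
\]
Every defence against $\mathcal{T}$ has worst-case excess risk at least $\omega/2$. Given $\DD$, choosing any $\PP'$ with $(\PP',\DD)\in\mathcal{T}$ and minimizing $J(\cdot,\PP')+R$ gives excess risk at most $C(\omega\log n+\tau_n)$, for every $n\geq2$.
\end{theorem}

\begin{proof}
The set $\cA$ is convex and contains the diagonal. A defence that sees $\DD$ must use one randomized model for both $\PP$ and $\PP'$, which gives the lower bound. The upper bound is Theorem~\ref{thm:main} for the pair $(\PP,\PP')$, with $Z=0$.
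\end{proof}

We now turn to penalties on a single model. Call the problem \emph{convex} if $\Theta$ is a compact convex subset of a locally convex space and $\ell(\cdot,\xi)$ is convex. Every problem becomes convex when its randomized models are taken as the models. The minimax step no longer applies to single models, because $\cE(\theta,\PP)-4\cE(\theta,\DD)$ need not be convex in $\theta$. We use a fixed point instead.

\begin{lemma}\label{lem:nash}
Let the problem be convex, $\eta=\omega+n^{-3}$, $\GG\in\cP$, and $0<\mu\leq2^h-1$. Put $\Delta:=m\eta(19h+2\mu)+3\zeta_n$. There is $\theta\in\Theta$ with $\cE(\theta,\GG)\leq2/\mu$ such that, for all $(\PP,\DD)\in\cA$,
\[
\cE(\theta,\PP)\leq\lambda\cE(\theta,\DD)+\Delta,\qquad\cE(\theta,\DD)\leq\lambda\cE(\theta,\PP)+\Delta.
\]
\end{lemma}

\begin{proof}
Each condition defines a closed subset of $\Theta$, so by compactness it suffices to treat a finite set of pairs. Consider a game with three players, who choose $\theta$ and two distributions $\pi,\pi'$ on this finite set. The first minimizes $J(\theta,\EE^\pi\{\PP\}+\EE^{\pi'}\{\DD\}+\mu\GG)$. The second maximizes $\EE^\pi\{\cE(\theta,\PP)-\lambda\cE(\theta,\DD)\}$, and the third maximizes $\EE^{\pi'}\{\cE(\theta,\DD)-\lambda\cE(\theta,\PP)\}$. The best-response map acts on a compact convex set, has non-empty convex values, and has a closed graph. By the Kakutani--Glicksberg theorem~\cite{glicksberg}, it has a fixed point $(\theta,\pi,\pi')$.

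Comparison with a minimizer of $J(\cdot,\GG)$ gives $\mu\cE(\theta,\GG)\leq2$. Apply Lemma~\ref{lem:average} with the standard envelope and $N=\EE^{\pi'}\{\DD\}+\mu\GG$. The payoff of the second player is at most $18mh\eta+2m\eta(1+\mu)+3\zeta_n\leq\Delta$. As $\pi$ is a best response, the first inequality holds for every pair in the finite set. Since $\Gamma$ is symmetric, swapping the arguments of an envelope gives an envelope. The same reasoning for the third player proves the second inequality.
\end{proof}

To define the Lipschitz penalty, let $\theta_\circ$ minimize the lower semicontinuous function $S(\theta):=\sup_{(\PP,\DD)\in\cA}|\cE(\theta,\PP)-\cE(\theta,\DD)|$. This reference model does not depend on the data. Set
\begin{equation}\label{eqn:L}
L_\circ(\theta):=\|\ell(\theta,\cdot)-\ell(\theta_\circ,\cdot)\|_{\cA}.
\end{equation}
By Lemma~\ref{lem:lip}, for Wasserstein attacks this is the penalty $\rho L(\theta)$ of~\cite{farokhi} with two changes. A fixed function is subtracted from the loss, which leaves all excess risks unchanged, and small jumps are charged by their height rather than their slope.

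\begin{theorem}\label{thm:convex}
Let the problem be convex, $(\PP,\DD)\in\cA$, and $n\geq2$.
\begin{itemize}
\item[(a)] If $\hat\theta$ minimizes $J(\cdot,\widehat{\DD})+R$ over $\Theta$, then
\[
\cE(\hat\theta,\PP)\leq C\big(\omega^{1/2}+\omega\log n+\tau_n\big)+8Z.
\]
\item[(b)] If $\hat\theta$ minimizes $J(\cdot,\widehat{\DD})+L_\circ$ over $\Theta$, then
\[
\cE(\hat\theta,\PP)\leq C\big(\omega^{1/3}+(\omega\log n)^{1/2}+\tau_n\big)+2Z.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We take $\theta$ from Lemma~\ref{lem:nash} with $\GG=\DD$. Both values of $\mu$ below are at most $2^{h/2}\leq2^h-1$.

For (a), let $m=1$ and $\mu=\eta^{-1/2}$. Then $R(\theta)\leq\Delta/4$. Arguing as in~\eqref{eqn:basic},
\[
\cE(\hat\theta,\PP)\leq4\cE(\theta,\DD)+4R(\theta)+8Z\leq10\eta^{1/2}+19h\eta+3\zeta_n+8Z.
\]

For (b), the triangle inequality gives $|L_\circ-S|\leq S(\theta_\circ)$ on $\Theta$, and $S(\theta_\circ)\leq S(\theta)$. Hence
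\begin{align*}
\cE(\hat\theta,\PP)&\leq\cE(\hat\theta,\DD)+L_\circ(\hat\theta)+S(\theta_\circ)\\
&\leq\cE(\theta,\DD)+L_\circ(\theta)+S(\theta_\circ)+2Z\leq2/\mu+3S(\theta)+2Z.
\end{align*}
Excess risks are at most one, so $S(\theta)\leq\min\{1,1/m+\Delta\}$. Choose $\mu=\eta^{-1/3}$, $t=\eta(19h+2\mu)$, and $m=\lceil t^{-1/2}\rceil$. Considering $t\leq1$ and $t>1$ separately gives $S(\theta)\leq3\sqrt t+3\zeta_n$, and $\sqrt t\leq(19h\eta)^{1/2}+2\eta^{1/3}$. In both parts, substituting $\eta=\omega+n^{-3}$ completes the proof.
\end{proof}

Part (b) is a converse to the guarantee in~\cite{farokhi}. Take any sequence of convex problems and threat models for which $\zeta_n\to0$ uniformly, and give the learner $\DD$. \emph{Some defence has vanishing worst-case excess risk along the sequence if and only if centred Lipschitz regularization does.}

\section{Application to Regression}\label{sec:regression}
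We specialize the results to the two models considered in~\cite{farokhi}.

\subsection{Linear Regression}
Let $\|x\|_2\leq1$ and $|y|\leq1$, let $\Theta$ be a compact convex subset of the Euclidean unit ball, and let $\ell(\theta,\xi)=\frac14(\theta^\top x-y)^2$. The Rademacher bound for Lipschitz losses of linear predictors gives $\zeta_n\leq C/\sqrt n$ in every dimension~\cite{bm}. Both terms in~\eqref{eqn:learner} depend on $q$ only through $\EE^q\{\theta\}$ and $\EE^q\{\theta\theta^\top\}$, so~\eqref{eqn:learner} is a finite-dimensional convex problem. By Jensen's inequality, the ordinary linear model $\bar\theta:=\EE^{\hat q}\{\theta\}$ is at least as good as $\hat q$.

The integer in the first claim of Theorem~\ref{thm:main} need not be the sample size. Taking it to be $\lceil2/(\varepsilon^*)^2\rceil$, or letting it grow if $\varepsilon^*=0$, shows that $n$ records give
\[
\EE\{\cE(\bar\theta,\PP)\}\leq C\big(\varepsilon^*\log(2/\varepsilon^*)+n^{-1/2}\big).
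\]
This holds for every constraint set $\Theta$, convex class $\cP$, and threat model $\cA$, with no dependence on the dimension beyond that of $\varepsilon^*$.

\subsection{Logistic Regression}
Let $y\in\{0,1\}$ and $\|x\|\leq X$, let $\Theta=-\Theta$ be compact and convex, and let
\[
\ell(\theta,\xi)=B^{-1}\big[\log(1+\exp(\theta^\top x))-y\,\theta^\top x\big],
\]
where $B$ makes $\ell\leq1$. Let $\cP$ contain all distributions whose feature marginal lies in a convex class $\mathcal{V}$. The adversary may flip labels with total probability at most $\beta$.

Here $J(\theta,\PP)-J(\theta,\DD)$ is linear in $\theta$, so $S$ is convex. The symmetry $(\theta,y)\mapsto(-\theta,1-y)$ shows that $S$ is even. We can thus take $\theta_\circ=0$, and
\[
L_\circ(\theta)=B^{-1}\sup_{\nu\in\mathcal{V}}\ \sup\big\{\EE^\nu\{g(x)|\theta^\top x|\}:0\leq g\leq1,\ \EE^\nu\{g\}\leq\beta\big\}.
\]
Indeed, $g(x)$ is the probability of a flip at $x$, and equality is attained when the clean label is $1\{\theta^\top x<0\}$. This penalty is a seminorm, so the training problem is convex. If $\mathcal{V}$ is unrestricted, it equals $\beta X\|\theta\|_*/B$, a multiple of the dual norm used in~\cite{farokhi}. Otherwise it is smaller and adapts to the features. Theorem~\ref{thm:convex}(b) compares it with every other defence.

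\section{Extremal Examples}\label{sec:examples}

\subsection{Setup}
Fix $0<\varepsilon\leq1/512$. In all examples, $\Xi\subset\mathbb{R}$ is a finite union of pairs $\{j,j'\}$, where $j$ is an integer and $j':=j+\varepsilon$. The losses lie in $[0,1]$, $\cP=\mathcal{M}(\Xi)$, and $\cA$ is the Wasserstein ball of radius $\varepsilon$. The learner receives $\DD$. A penalty is any function with values in $(-\infty,\infty]$ for which the regularized minimum is finite and attained, and ties may be broken in any way. We write $\delta_\xi$ for a point mass.

The adversary can move mass freely within pairs. At most $2\varepsilon$ of the mass can move between pairs, so $\PP$ is within total variation $2\varepsilon$ of a distribution with the same pair masses $s_j$ as $\DD$. Consequently, $\varepsilon^*$ is at most $4\varepsilon$ plus the worst-case excess risk of a defence that knows the pair masses of $\PP$. For such a defence, we write $\PP_0:=\sum_js_j\delta_j$.

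\subsection{Results}

\begin{theorem}\label{thm:lower}
For each statement below, there is a problem of this form with $\varepsilon^*\leq36\varepsilon$ for which the worst-case excess risk is at least
\begin{itemize}
\item[(a)] $\frac12\min\{1,\varepsilon\ln k\}$ for every penalty on randomized models, where the number of pairs $k\geq2$ is arbitrary and the problem is convex;
\item[(b)] $\varepsilon^{1/2}/16$ for every penalty on single models, where $\Theta=[0,1]$ and the loss is convex and $1$-Lipschitz in $\theta$;
\item[(c)] $\varepsilon^{1/3}/4$ for the penalty~\eqref{eqn:L} with any reference model, under the same conditions as in (b);
\item[(d)] $1$ for every penalty on single models, where $\Theta$ is finite.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\Theta=\{\theta\in[0,1]^k:\sum_j\theta_j^{1/\varepsilon}\leq1\}$, $\ell(\theta,j)=\varepsilon\theta_j$, and $\ell(\theta,j')=1-\theta_j$. The defence returns $\theta_j=s_j^\varepsilon$. If $u_j\leq s_j$ is the mass at $j'$, Young's inequality gives, for every $\vartheta\in\Theta$,
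\[
\sum_ju_j\vartheta_j\leq\sum_j\big(u_j^{1/(1-\varepsilon)}+\varepsilon\vartheta_j^{1/\varepsilon}\big)\leq\sum_ju_js_j^\varepsilon+\varepsilon.
\]
The unprimed points contribute at most $\varepsilon$, so the excess risk is at most $2\varepsilon$.

Now let $q_j$ be the regularized output on $\delta_j$, with mean $\theta^{(j)}\in\Theta$. Let $q_i$ have the smallest penalty among $q_1,\dots,q_k$. Optimality of $q_j$ forces $\theta^{(j)}_j\leq\theta^{(i)}_j$ for every $j$, and some $j$ has $\theta^{(i)}_j\leq k^{-\varepsilon}$. For $(\PP,\DD)=(\delta_{j'},\delta_j)$, the excess risk is at least $1-k^{-\varepsilon}\geq\frac12\min\{1,\varepsilon\ln k\}$.

(b) Let $\gamma=\varepsilon^{1/2}$, $k=\lfloor1/\gamma\rfloor+1$, and $t_j=(j-1)\gamma/2$, so that $t_1=0$ and $1/4<t_k\leq1/2$. Both points of pair $0$ have loss $\gamma\theta$. For $1\leq j\leq k$, use the hinge losses
\[
\ell(\theta,j)=(t_j-\theta)_+,\qquad\ell(\theta,j')=(t_j+\gamma-\theta)_+.
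\]
The defence finds a minimizer $\theta_0\leq1/2$ of $J(\cdot,\PP_0)$ and returns $\theta_0+\gamma$. Then $J(\theta_0+\gamma,\PP)\leq J^*(\PP_0)+\gamma^2\leq J^*(\PP)+\varepsilon$.

Let $\Theta_0$ be the set of regularized minimizers on $\frac12(\delta_0+\delta_1)$, where the risk is $\gamma\theta/2$. Let $j$ be the largest index such that $\Theta_0$ meets $[t_j,1]$. If $j<k$, the regularized minimizers on $\DD=\frac12(\delta_0+\delta_j)$ form the set $\Theta_0\cap[t_j,1]\subseteq[t_j,t_j+\gamma/2)$. On $\PP=\frac12(\delta_0+\delta_{j'})$, each is worse than $t_j+\gamma$ by at least $(1-\gamma)\gamma/4\geq\gamma/8$. If $j=k$, some $\vartheta\in\Theta_0$ exceeds $1/4$. Take $\PP=\DD=\frac14\delta_0+\frac34\delta_1$, where the risk is $\gamma\theta/4$. Adding the optimality inequalities for $\vartheta$ and for the output $\hat\theta$ gives $\hat\theta\geq\vartheta$. The excess risk is then at least $\gamma/16$.

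(c) Let $\gamma=\varepsilon^{1/3}\leq1/8$. Both points of pair $0$ have loss $\gamma\theta$, both points of pair $1$ have loss $\gamma(1-\theta)$, and
\[
\ell(\theta,2)=\theta^2/4,\qquad\ell(\theta,2')=(1/4+2\gamma)\theta^2 .
\]
The defence returns a minimizer $\theta_0$ of $J(\cdot,\PP_0)$. First-order optimality gives $s_2\theta_0\leq2\gamma$. For any $\theta$, with $r=|\theta-\theta_0|$, strong convexity and $\theta_0^2-\theta^2\leq2\theta_0r$ give
\[
J(\theta_0,\PP)-J(\theta,\PP)\leq-s_2r^2/4+4\gamma s_2\theta_0r\leq16\gamma^2s_2\theta_0^2\leq32\varepsilon.
\]

For any reference model, $L_\circ(\theta_\circ)=0$ and $L_\circ(\theta)\geq2\gamma|\theta^2-\theta_\circ^2|$. On $\delta_0$ or $\delta_1$, the output therefore satisfies $2|\hat\theta^2-\theta_\circ^2|\leq|\hat\theta-\theta_\circ|$. So either $\hat\theta=\theta_\circ$ or $\hat\theta+\theta_\circ\leq1/2$. If $\theta_\circ>1/2$, the excess risk for $\PP=\DD=\delta_0$ is $\gamma\theta_\circ\geq\gamma/4$. Otherwise $\hat\theta\leq1/2$, and the excess risk for $\PP=\DD=\delta_1$ is $\gamma(1-\hat\theta)\geq\gamma/4$.

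(d) Let $\Theta=\{1,\dots,k\}$ with $k=\lceil1/\varepsilon\rceil$, and let $\ell(\theta,j)=\varepsilon1\{\theta\neq j\}$ and $\ell(\theta,j')=1\{\theta=j\}$. Returning the index of the lightest pair has risk at most $2\varepsilon$. If $j$ minimizes the penalty, then $j$ is the only regularized minimizer on $\delta_j$, and its excess risk on $\delta_{j'}$ is one.
\end{proof}

In (a) there are $2k$ possible records, so $\zeta_n\leq\sqrt{k/n}$. For large $n$, take $k=\lfloor\sqrt n\rfloor$ and $\varepsilon=n^{-1/4}$. Then $\varepsilon^*+\tau_n=O(\varepsilon)$, while every penalty incurs $\Omega(\varepsilon\log n)$. Thus the logarithm in Theorem~\ref{thm:main} is necessary. In (b) and (c), the loss is Lipschitz in one bounded parameter, so $\zeta_n\leq C/\sqrt n$, and the exponents in Theorem~\ref{thm:convex} are sharp. Part (d) shows that non-convex problems require randomized models.

\section{Conclusions and Future Work}\label{sec:conc}
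For convex threat models, a fixed penalty matches the best defence over the same model class up to a logarithmic factor and the generalization error. For convex problems, centred Lipschitz regularization succeeds whenever any defence does. These are statistical guarantees, and the penalty~\eqref{eqn:R} may be hard to evaluate. It remains open whether an efficient defence always yields an efficiently computable penalty. Another direction is to identify the non-convex classes of clean distributions for which regularization stays near-optimal.

\begin{thebibliography}{99}
\bibitem{agarwal} A.~Agarwal and T.~Zhang. Minimax regret optimization for robust machine learning under distribution shift. \emph{COLT}, 2022.
\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem{biggio} B.~Biggio, B.~Nelson, and P.~Laskov. Poisoning attacks against support vector machines. \emph{ICML}, 2012.
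\bibitem{bruck} R.~E. Bruck. On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces. \emph{Israel J. Math.}, 38, 1981.
\bibitem{carnerero} J.~Carnerero-Cano, L.~Mu\~noz-Gonz\'alez, P.~Spencer, and E.~C. Lupu. Regularization can help mitigate poisoning attacks\ldots\ with the right hyperparameters. arXiv:2105.10948, 2021.
\bibitem{cp} E.~Casini and P.~L. Papini. A counterexample to the infinity version of the Hyers and Ulam stability theorem. \emph{Proc. AMS}, 118, 1993.
\bibitem{cd} P.~Chao and E.~Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.
\bibitem{demontis} A.~Demontis, B.~Biggio, G.~Fumera, G.~Giacinto, and F.~Roli. Infinity-norm support vector machines against adversarial label contamination. \emph{ITASEC}, 2017.
\bibitem{dl} D.~L. Donoho and R.~C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.}, 16, 1988.
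\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39, 1953.
\bibitem{farokhi} F.~Farokhi. Regularization helps with mitigating poisoning attacks: Distributionally-robust machine learning using the Wasserstein distance. arXiv:2001.10655, 2020.
\bibitem{gao} R.~Gao, X.~Chen, and A.~J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. \emph{Oper. Res.}, 72, 2024.
\bibitem{glicksberg} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. AMS}, 3, 1952.
\bibitem{hk} S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning. \emph{NeurIPS}, 2019.
\bibitem{hu} D.~H. Hyers and S.~M. Ulam. Approximately convex functions. \emph{Proc. AMS}, 3, 1952.
\bibitem{esfahani} P.~Mohajerin Esfahani and D.~Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. \emph{Math. Program.}, 171, 2018.
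\bibitem{ngs} S.~Nietert, Z.~Goldfeld, and S.~Shafiee. Outlier-robust Wasserstein DRO. \emph{NeurIPS}, 2023.
\bibitem{nk} S.~Nietert and D.~Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.
\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. \emph{NIPS}, 2011.
\bibitem{zjs} B.~Zhu, J.~Jiao, and J.~Steinhardt. Generalized resilience and robust statistics. \emph{Ann. Statist.}, 50, 2022.
\end{thebibliography}
\end{document}
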